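\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Res}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Minima from Channel Noise Alone:\\
Primal-Dual Frank-Wolfe under Smooth Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing a smooth non-convex function of time averages under
linear constraints, when the decisions available in each slot depend on an
i.i.d.\ state with unknown law. The primal-dual Frank-Wolfe algorithm is known
to meet a first-order criterion, which saddle points also meet. We show that
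the randomness of the state can by itself drive the algorithm to local minima.
We assume Slater's condition and a smooth fading condition. The latter holds in
scheduling with positive marginal utilities and minimum rate constraints when
link rates with an arbitrary joint law are multiplied by independent smooth
fading factors, however weak. First, after a number of slots polynomial in
$1/\varepsilon$ and the problem constants, the algorithm returns with
probability $1-\varepsilon$ a nearly stationary policy. Unless the constraints
are nearly degenerate there, its mean is an exact strict local minimum of an
$\varepsilon$-perturbed problem. Replacing the virtual queues by a penalty
removes this exception. Second, with running averages and
$V_t=(t+1)^{2/3}$, the time averages converge almost surely to a strict local
minimum, provided all KKT pairs are nondegenerate. This proviso holds after
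almost every small linear perturbation of the objective and shift of the
constraint levels.
\end{abstract}

\section{Introduction}

A controller operates in slots $t=0,1,2,\dots$. At the start of slot $t$ it sees
a random state $S[t]$ and picks a vector $x_t$ from a compact set
$\mathcal X_{S[t]}$. The states are i.i.d., their law is unknown, and all
decision sets lie in a compact convex set $\mathcal B\subseteq\R^d$. Write
$\mathcal H_t$ for the history before slot $t$. Let $\Gamma$ be the closure of
the set of means $\E[x_t]$ that randomized state-dependent rules can produce.
This set is compact and convex \cite{NeelyBook}. The aim is to steer the
long-run average of the decisions to a solution of
\begin{equation}\label{prob}
\min\ f(\gamma)\qquad\text{s.t.}\quad \gamma\in\Gamma,\quad A\gamma\le b,
\end{equation}
where $A$ has rows $a_1,\dots,a_N$.

The main example is opportunistic scheduling. There $S[t]$ is a channel state,
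$x_t$ is a vector of transmission rates, $\Gamma$ is the capacity region, and
$-f$ is a utility. Utilities for real-time traffic are often sigmoidal, so $f$
is not convex and a stationary point can be a poor operating point. Suppose, for
instance, that two identical users share a weakly fading channel, and that an
equal split leaves both on the convex part of the sigmoid. The equal split is
stationary, yet shifting service toward either user raises the total utility.
This paper asks whether the usual schedulers leave such points, and how soon.

\subsection{First-order guarantees}

Gradient scheduling \cite{AS} and its version with queues \cite{Stolyar} make
each decision by minimizing a linear function over $\mathcal X_{S[t]}$. They are
asymptotically optimal for convex $f$. For non-convex $f$, Neely
\cite{NeelyNC,NeelyBook} evaluates the gradient at the running average of the
decisions. He shows that \emph{if} this average converges, its limit satisfies a
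first-order optimality condition.

Wei and Neely \cite{WN} point out that this convergence was not known to hold.
They study a constant step version, called primal-dual Frank-Wolfe. For a
randomly chosen iterate they bound the expected Frank-Wolfe gap, the mean square
distance to $\Gamma$, and the constraint violation of the mean. Their
convergence time is $\mathcal O(1/\varepsilon^3)$, or
$\mathcal O(1/\varepsilon^2)$ under Slater's condition. These criteria do not
distinguish a local minimum from a saddle point. Convergence of the iterates also
needs some hypothesis, since it can fail even for deterministic convex problems
\cite{BCP}.

\subsection{Escaping saddle points}

Finding an exact local minimum of a quadratic function over a polytope is
NP-hard \cite{AZ}. Approximate second-order points can be found in polynomial
time by noisy gradient methods \cite{Ge,Jin}, and the sampling noise can suffice
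if it excites the directions of negative curvature \cite{Dan}. Extensions to
constrained or nonsmooth problems use a quadratic optimization oracle
\cite{MOJ}, an explicitly given polyhedron \cite{Lu}, or randomized smoothing
\cite{GS}. Our controller does not know the feasible set. It solves one linear
problem per slot and adds no noise.

Asymptotic avoidance of unstable points goes back to Pemantle \cite{Pem} and
Brandi\`ere and Duflo \cite{BD}; see \cite{DDJ,Qiu} for recent extensions. The
work closest in spirit is that of Hofbauer and Sandholm \cite{HS} on stochastic
fictitious play. There, payoff noise both smooths the best response and prevents
convergence to unstable rest points.

The virtual queues are the main obstacle to applying these ideas here. They act
as prices that move much faster than the averages, and their fluctuations are
polynomially larger than the noise that must start the escape. Treated as an
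arbitrary error, they would be large enough to hold the algorithm at a saddle.

\subsection{Contributions}

All results assume Slater's condition, a Lipschitz Hessian, and a smooth fading
condition (Assumptions \ref{A1} and \ref{A2}).

\begin{itemize}
\item We run the algorithm of \cite{WN} with $V=\sqrt T$ and $\eta=T^{-3/4}$.
For $T$ polynomial in $1/\varepsilon$ and the problem constants, its output is
nearly stationary with probability $1-\varepsilon$. On the same event, unless
the constraints are nearly degenerate at the output, it is a strict local
minimum of an $\varepsilon$-perturbed problem (Theorem \ref{thm:main}). A
penalty version needs no such exception (Corollary \ref{cor:pen}). The bounds
depend on $d$ and $N$ only through the problem constants.

\item We run Neely's running average algorithm with $V_t=(t+1)^{2/3}$. If all
KKT pairs are nondegenerate, which is the generic case, the time averages
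converge almost surely to a strict local minimum of \eqref{prob} itself
(Theorem \ref{thm:as}). For these problems and this schedule, this answers the
convergence question recalled in \cite{WN}.

\item We verify the fading condition for scheduling with positive marginal
utilities and minimum rate constraints. The underlying channel law is arbitrary,
and each link rate is multiplied by an independent smooth fading factor
(Lemma \ref{lem:fading}).
\end{itemize}

The proofs compare two independent runs from the same state. Subtracting a
suitable linear image of their queue difference cancels the price fluctuations
to first order. Comparing two runs is an idea from \cite{Jin}, and the
subtraction is related to the decoupling of time scales in \cite{KT}. Expressing
an unstable coordinate through future noise is classical \cite{BD}.

\section{Algorithm}

Norms are Euclidean or operator norms, and $(\cdot)_+$ is the entrywise positive
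part. One constant $L\ge2$ bounds all the problem data.

\begin{assumption}[Bounds and Slater's condition]\label{A1}
We have $0\in\Gamma$, and $f$ is $C^2$ near $\mathcal B$. The diameter of
$\mathcal B$ and $\|A\|$ are at most $L$. On $\mathcal B$, the quantities $|f|$,
$\|\nabla f\|$, $\|\nabla^2f\|$, $\|Ax-b\|$ and the Lipschitz constant of
$\nabla^2f$ are at most $L$. Some $y^s\in\Gamma$ satisfies
$\ip{a_i}{y^s}\le b_i-1/L$ for all $i$.
\end{assumption}

For a weight vector $w$, let $x(w)$ minimize $\ip wx$ over $\mathcal X_S$, and put
\[
m(w)=\E[x(w)]\in\Gamma,\qquad \psi(w)=\ip w{m(w)}=\min_{z\in\Gamma}\ip wz .
\]
The function $\psi$ is concave, and $m=\nabla\psi$ wherever $\psi$ is
differentiable.

\begin{assumption}[Smooth fading]\label{A2}
There is an open convex set $\mathcal W$, containing every point within distance
$1/L$ of $\{\nabla f(\gamma)+A^T\lambda:\gamma\in\mathcal B,\lambda\ge0\}$, with
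the following properties.
\begin{enumerate}
\item[(a)] $\psi$ is $C^2$ on $\mathcal W$. The matrix
$M(w)=-\nabla^2\psi(w)\succeq0$ has norm at most $L$ and is $L$-Lipschitz in $w$.
\item[(b)] $\mathrm{Var}\ip h{x(w)}\ge(h^TM(w)h)^2/L^2$ for all $w\in\mathcal W$
and all unit vectors $h$.
\end{enumerate}
\end{assumption}

Part (b) asks for noise only in directions in which the mean decision responds
to the weights. It cannot be omitted. If $\mathcal X_S$ is always the unit disc
and $f(\gamma)=-\gamma_2-\gamma_1^2$, the iterates below stay on the vertical
axis and converge to the saddle point $(0,1)$.

Start from $\gamma_0=0$ and $Q_0=0\in\R^N$. In slot $t$, do the following.
\begin{enumerate}
\item Set $\lambda_t=Q_t/V_t$ and $w_t=\nabla f(\gamma_t)+A^T\lambda_t$. Observe
$S[t]$ and choose $x_t$ to minimize $\ip{w_t}x$ over $\mathcal X_{S[t]}$.
\item Set $\gamma_{t+1}=\gamma_t+\eta_t(x_t-\gamma_t)$ and
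$Q_{t+1}=(Q_t+Ax_t-b)_+$.
\end{enumerate}
We use a fixed horizon schedule and a running average schedule:
\[
\text{(F)}\quad \eta_t=T^{-3/4},\ V_t=T^{1/2};\qquad\qquad
\text{(R)}\quad \eta_t=\frac1{t+1},\ V_t=(t+1)^{2/3}.
\]
Under (F) this is the algorithm of \cite{WN} with a different step size. For the
analysis only, we let it run for $2T$ slots. Under (R) the iterate $\gamma_t$ is
the time average $\frac1t\sum_{s<t}x_s$, as in \cite{NeelyNC}. In both cases
$\beta_t=\eta_tV_t$ is nonincreasing, and
\[
\eta_t=\beta_t^3,\qquad V_t=\beta_t^{-2}.
\]
We write $y_t=m(w_t)=\E[x_t\mid\mathcal H_t]$. Assumptions \ref{A1} and \ref{A2}
are in force until Section \ref{sec:fading}.

\section{Performance bounds for a fixed horizon}

Fix $\varepsilon\in(0,1)$. In this section $C$ denotes a constant, changing from
line to line, that is at most an absolute power of $L/\varepsilon$. The lemmas
cover both schedules.

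\subsection{Preliminaries}

\begin{definition}\label{def:loc}
A point $y\in\Gamma$ is an $\varepsilon$-local minimum if there are $c$ and $b'$
with $\|c\|\le\varepsilon$ and $\|b'-b\|_\infty\le\varepsilon$ such that $y$ is a
strict local minimum of
\[
f(z)+\ip cz+\varepsilon\|z-y\|^2\qquad\text{over}\quad\{z\in\Gamma:Az\le b'\}.
\]
\end{definition}

This is a backward error criterion. It does not assert that $y$ is close to a
local minimum of the unperturbed problem, but it does impose a second-order
condition. For example, let $N=0$ and $\varepsilon\le1/L$. Put
$w=\nabla f(y)+c$, $M=M(w)$ and $H=\nabla^2f(y)$. Expanding along the curve
$s\mapsto m(w-sh)$ in $\Gamma$ gives
$h^T(M+MHM)h\ge-2\varepsilon\|Mh\|^2$ for every $h$.

With a pair $(\gamma,\lambda)\in\mathcal B\times\R_+^N$ we associate
\[
w=\nabla f(\gamma)+A^T\lambda,\qquad y=m(w),\qquad M=M(w),\qquad H=\nabla^2f(y),
\]
and the continuous residual
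\[
\Res(\gamma,\lambda)=\|y-\gamma\|^2+\sum_i\lambda_i|\ip{a_i}\gamma-b_i|
+\|(A\gamma-b)_+\| .
\]
A pair with $\Res=0$ is a \emph{KKT pair}. We write
$\Res_t=\Res(\gamma_t,\lambda_t)$.

\begin{definition}
Let $I=\{i:\lambda_i\ge\varepsilon\}$, and let $A_I$ consist of the rows in $I$.
The pair $(\gamma,\lambda)$ is $\varepsilon$-regular if
\[
\ip{a_i}y\le b_i-\varepsilon\ \text{ for all } i\notin I,
\qquad A_IMA_I^T\succeq\varepsilon\,\Id .
\]
\end{definition}

These are quantitative forms of strict complementarity and of linear
independence of the active constraints. If $N=0$, every pair is regular. For a
regular pair define
\[
M_I=M-MA_I^T(A_IMA_I^T)^{-1}A_IM,\qquad
\Theta=M_I^{1/2}HM_I^{1/2},\qquad J=-\Id-M_IH .
\]
Here $0\preceq M_I\preceq M$, and $J$ has the same real eigenvalues as
$-\Id-\Theta$. Let $\mu\le L^2$ be the largest of them.

We record some elementary bounds. If the pair is regular and
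$\Res\le(\varepsilon/2L)^2$, then $\gamma$ has slack at least $\varepsilon/2$
outside $I$. The definition of $\Res$ therefore gives
\begin{equation}\label{eq:active}
\|A_Iy-b_I\|+\|\lambda_{I^c}\|\le C\sqrt{\Res}.
\end{equation}
For any pair, any $z\in\Gamma$ and $\|h\|\le1/L$, we have
$\ip{w-h}z\ge\psi(w-h)$. By Taylor's theorem, for some $s\in[0,1]$,
\begin{equation}\label{eq:curv}
\ip w{z-y}\ge\ip h{z-y}-\tfrac12h^TM(w-sh)h .
\end{equation}
Finally, $\ip wy\le\ip w{y^s}$ gives
\begin{equation}\label{eq:slater}
\ip\lambda{Ay-b}\le L^2-\|\lambda\|/L .
\end{equation}
The left side is at least $-\Res-L\|\lambda\|\sqrt\Res$. Hence
\begin{equation}\label{eq:mult}
\Res\le1/(4L^4)\quad\Longrightarrow\quad\|\lambda\|\le3L^3 .
\end{equation}

\begin{lemma}\label{lem:cert}
Let $(\gamma,\lambda)$ be $\varepsilon$-regular and put
$c=w-\nabla f(y)-A_I^T\lambda_I$. Suppose that $\mu<\varepsilon/L$ and
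$\theta=\varepsilon$, or that $\mu<0$ and $\theta=0$. Then $y$ is a strict local
minimum of $f(z)+\ip cz+\theta\|z-y\|^2$ over $\{z\in\Gamma:A_Iz\le A_Iy\}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:sosc}
h^T(M+MHM)h+2\theta\|Mh\|^2>0\qquad\text{if } A_IMh=0 \text{ and } Mh\ne0 .
\end{equation}
For such $h$ we have $M_Ih=Mh$. So $h^T(M+MHM)h$ is the quadratic form of
$\Id+\Theta$ at $M_I^{1/2}h$, and is at least $-\mu\,h^TMh$. This settles the
case $\mu<0$. In the other case, if the form is negative then
$h^TMh<L\|Mh\|^2$, and the form exceeds $-\varepsilon\|Mh\|^2$. Thus
\eqref{eq:sosc} holds.

Suppose feasible points $z_n\ne y$ tend to $y$ with objective values no larger
than at $y$. Put $s_n=\|z_n-y\|$, and assume $(z_n-y)/s_n\to v$. Then
\[
0\ge\frac{\ip w{z_n-y}}{s_n^2}+\frac{\ip{\lambda_I}{A_I(y-z_n)}}{s_n^2}
+\tfrac12v^THv+\theta+o(1).
\]
Both fractions are nonnegative, so both are bounded. Since $\lambda_I>0$, this
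forces $A_Iv=0$. Applying \eqref{eq:curv} with $s_nh$ gives
\[
\ip hv-\tfrac12h^TMh+\tfrac12v^THv+\theta\le0\qquad\text{for all }h .
\]
So $v$ is orthogonal to $\ker M$, and $v=Mh$ for some $h$. This $h$ contradicts
\eqref{eq:sosc}.
\end{proof}

The next lemma refines the drift argument of \cite{WN}.

\begin{lemma}\label{lem:res}
We have $\sum_t\eta_t\E\Res_t\le C$. The sum is over $t<2T$ under (F) and over
all $t$ under (R).
\end{lemma}

\begin{proof}
Put $\rho_t=\beta+(1-\eta)^t$ under (F) and $\rho_t=\beta_t$ under (R). In both
cases $\sum_t\eta_t\rho_t\le4$. Under (F), induction gives
$A\gamma_t-b\le-(1-\eta)^tb+\eta Q_t$. Under (R), $A\gamma_t-b\le Q_t/t$ for
$t\ge1$. Thus
\begin{equation}\label{eq:feas}
\|(A\gamma_t-b)_+\|\le L\rho_t(1+\|\lambda_t\|).
\end{equation}

Combine \eqref{eq:slater} with the inequality
$\|Q+v\|^3\le\|Q\|^3+3\|Q\|\ip Qv+3(\|Q\|+\|v\|)\|v\|^2$ to get
\[
\E\|Q_{t+1}\|^3\le\E\|Q_t\|^3-\E\|Q_t\|^2/L+CV_t^2 .
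\]
Multiply by the nonincreasing weights $\eta_t\rho_t/V_t^2$ and sum. Since
$Q_0=0$,
\begin{equation}\label{eq:lam}
\sum_t\eta_t\rho_t\,\E\|\lambda_t\|^2\le C .
\end{equation}

Let $z_0=0$ and $z_{t+1}=z_t+\eta_t(y_t-z_t)$, so that $z_t\in\Gamma$. The error
$e_t=\gamma_t-z_t$ satisfies
$\E\|e_{t+1}\|^2\le(1-\eta_t)^2\E\|e_t\|^2+\eta_t^2L^2$. Hence
$\E\|e_t\|^2\le2L^2\eta_t$. By \eqref{eq:curv} with $h=(z_t-y_t)/L^2$,
\[
\ip{w_t}{z_t-y_t}\ge\|z_t-y_t\|^2/(2L^2).
\]

Now let $P_t=f(\gamma_t)+\eta_t\|Q_t\|^2/(2V_t)$. As $\eta_t/V_t$ is
nonincreasing,
\[
\E[P_{t+1}\mid\mathcal H_t]-P_t\le\eta_t\big(\ip{w_t}{y_t-\gamma_t}
+\ip{\lambda_t}{A\gamma_t-b}+C\beta_t^2\big).
\]
The two inner products add up to at most
\[
-\frac{\Res_t}{4L^2}+\|e_t\|^2+\|w_t\|\|e_t\|
+(1+2\|\lambda_t\|)\|(A\gamma_t-b)_+\| .
\]
By \eqref{eq:feas} and $\sqrt{\eta_t}\le\rho_t$, the last three terms have
expectation at most $C\rho_t(1+\E\|\lambda_t\|^2)$. Sum over $t$, and use
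\eqref{eq:lam}, $P_0\le L$ and $P_t\ge-L$.
\end{proof}

\subsection{Two runs near a saddle point}\label{sec:local}

Fix an $\varepsilon$-regular reference pair $(\gamma^\circ,\lambda^\circ)$ with
$\mu\ge\varepsilon/L$. The symbols $I,M_I,H,\Theta,J,\mu$ now refer to this pair.
Fix a radius $r\le1/C_0$, where $C_0$ is a sufficiently large constant of the
same kind as $C$. Assume that the residual $\Res^\circ$ of the reference pair is
at most $r^4$, and consider only slots $j$ with $\beta_j\le r$. The constants $C$
do not depend on $r$.

For $\gamma\in\mathcal B$ with $\|\gamma-\gamma^\circ\|\le2r$, consider
\[
\nu\mapsto\psi(\nabla f(\gamma)+A_I^T\nu)-\ip{b_I}\nu .
\]
This function is $\varepsilon/2$-strongly concave on a ball of radius $1/C$ about
$\lambda_I^\circ$, which lies in the positive orthant. By \eqref{eq:active}, its
gradient at the center has norm at most
$C(\|\gamma-\gamma^\circ\|+\sqrt{\Res^\circ})$. So it has a unique critical point
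in the ball. Extend that point by zeros outside $I$ and call it
$\lambda^*(\gamma)$. Then
\begin{equation}\label{eq:lamstar}
\|\lambda^*(\gamma)-\lambda^\circ\|\le
C(\|\gamma-\gamma^\circ\|+\sqrt{\Res^\circ}).
\end{equation}
Let $y^*(\gamma)$ and $M^*(\gamma)$ be the values of $m$ and $M$ at
$\nabla f(\gamma)+A^T\lambda^*(\gamma)$. We have $A_Iy^*=b_I$, and $y^*$ has slack
at least $\varepsilon/2$ outside $I$. Put
\[
K(\gamma)=M^*A_I^T(A_IM^*A_I^T)^{-1},\qquad\Pi(\gamma)=\Id-K(\gamma)A_I .
\]
By the implicit function theorem, $\lambda^*,M^*,K$ are $C$-Lipschitz and
$Dy^*=-\Pi M^*\nabla^2f(\gamma)$. Consequently
\begin{equation}\label{eq:geom}
\Pi M^*A_I^T=0,\qquad\|\Pi M^*\Pi^T-M_I\|\le Cr,\qquad\|Dy^*-\Id-J\|\le Cr .
\end{equation}

Define the tracking errors
\[
\Delta_j=\lambda_j-\lambda^*(\gamma_j),\qquad W_j=\|\Delta_j\|^2,\qquad
U_j=W_j+\|\Delta_{j,I^c}\| .
\]
From a given starting slot, let $\tau$ be the first slot at which
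$\|\gamma_j-\gamma^\circ\|>r$ or $W_j>r^2$. One step moves $\gamma_j$ by less than
$r$, so for a run started inside this region all these quantities are defined up
to and including slot $\tau$.

\begin{lemma}\label{lem:track}
For $j<\tau$,
\begin{equation}\label{eq:track}
\E[W_{j+1}\mid\mathcal H_j]\le W_j-\frac{\varepsilon}{4V_j}U_j+\frac C{V_j^2}.
\end{equation}
Hence, for $t<\tau$ and $n\le\infty$,
\begin{equation}\label{eq:exit}
\Pr(\tau<t+n,\ W_\tau>r^2\mid\mathcal H_t)\le
\frac1{r^2}\Big(W_t+C\sum_{t\le j<t+n}V_j^{-2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $y_j-y^*(\gamma_j)=-\overline MA^T\Delta_j$, where $\overline M$ is an
average of $M$ along a segment and
$A_I\overline MA_I^T\succeq(\varepsilon/2)\Id$. Also $\Delta_{j,I^c}\ge0$. Using
the slack of $y^*$ and $\|\Delta_j\|\le r$,
\[
\ip{\Delta_j}{Ay_j-b}\le-\tfrac\varepsilon2\|\Delta_{j,I}\|^2
+Cr\|\Delta_{j,I^c}\|-\tfrac\varepsilon2\|\Delta_{j,I^c}\|
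\le-\tfrac\varepsilon4U_j .
\]
Therefore the squared distance from $(\lambda_j+(Ax_j-b)/V_j)_+$ to
$\lambda^*(\gamma_j)$ has conditional mean at most
$W_j-\varepsilon U_j/(2V_j)+L^2/V_j^2$.

To obtain $W_{j+1}$, multiply the first vector by $V_j/V_{j+1}$ and replace the
second by $\lambda^*(\gamma_{j+1})$. By \eqref{eq:mult} and the Lipschitz bound,
each moves by at most $C\eta_j$. The squared distance grows by at most
\[
C\eta_j(\sqrt{W_j}+1/V_j)\le\varepsilon W_j/(4V_j)+C/V_j^2,
\]
because $\eta_j^2V_j=V_j^{-2}$. This proves \eqref{eq:track}. The maximal
inequality for nonnegative supermartingales gives \eqref{eq:exit}.
\end{proof}

At a slot $t<\tau$, continue the algorithm twice with independent future states.
Primes denote the second run. Fix $n$ with $1/\eta_t\le n\le\infty$, and set
\[
\tau^*=\min(\tau,\tau',t+n),\qquad u_j=U_j+U_j'+\beta_j^2,\qquad
p_j=\prod_{i=t}^j(1+\eta_i\mu)^{-1},
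\]
with $p_\infty=0$. In the next lemma, probabilities may be conditioned on
$\mathcal H_t$, or on an event of $\mathcal H_t$ contained in $\{t<\tau\}$.

\begin{lemma}\label{lem:two}
There are vectors $d_j$ with $d_t=0$ and $\|d_j\|\le C$, and martingale
differences $\xi_j$ with $\|\xi_j\|\le C$ that vanish for $j\ge\tau^*$, such that
for $t\le j<\tau^*$,
\begin{equation}\label{eq:lin}
d_{j+1}=d_j+\eta_j(Jd_j+\xi_j+g_j),\qquad\|g_j\|\le C(r\|d_j\|+u_j).
\end{equation}
The total error $\mathcal E=\sum_{t\le j<\tau^*}\eta_ju_j$ satisfies
\begin{equation}\label{eq:err}
\E\mathcal E\le C\Big(\beta_t\E W_t+\sum_{t\le j<t+n}\eta_j\beta_j^2\Big).
\end{equation}
If $\Pr(\tau^*=t+n)\ge1/2$, then with probability at least $1/C$,
\begin{equation}\label{eq:anti}
p_{\tau^*-1}+r\sum_{t\le j<\tau^*}\eta_jp_j\|d_j\|+\mathcal E\ \ge\ \sqrt{\eta_t}/C .
\end{equation}
\end{lemma}

\begin{proof}
Write $K_j=K(\gamma_j)$, $\Pi_j=\Pi(\gamma_j)$, $v_j=\gamma_j-\gamma_j'$ and
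$q_j=(Q_j-Q_j')_I$. Define
\[
d_j=v_j-\eta_jK_jq_j,\qquad
\xi_j=\Pi_j\big[(x_j-y_j)-(x_j'-y_j')\big]\quad(j<\tau^*).
\]
Before $\tau^*$ the queues in $I$ exceed $\varepsilon V_j/2>L$, so they are not
truncated at zero. Thus $q_{j+1}-q_j=A_I(x_j-x_j')$, and
\begin{equation}\label{eq:ident}
d_{j+1}-d_j=\eta_j\big[\Pi_j(y_j-y_j')-v_j+\xi_j\big]
+(\eta_jK_j-\eta_{j+1}K_{j+1})q_{j+1}.
\end{equation}

By Taylor's theorem, $y_j$ is within $CU_j$ of
$y^*(\gamma_j)-M^*(\gamma_j)A_I^T\Delta_{j,I}$, and likewise for the second run.
By \eqref{eq:geom}, $\Pi_j$ annihilates the term linear in $\Delta_{j,I}$. It maps
the term linear in $\Delta'_{j,I}$ to a vector of norm at most $Cr\|v_j\|$. It
fixes $y^*(\gamma_j)-y^*(\gamma_j')$, which lies in $\ker A_I$. Hence
\[
\|\Pi_j(y_j-y_j')-v_j-Jv_j\|\le C(r\|v_j\|+u_j).
\]
Next,
\[
\eta_j\|q_j\|\le\beta_j\Big(C\|v_j\|+\sqrt{W_j}+\sqrt{W_j'}\Big)
\le C(r\|v_j\|+u_j).
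\]
This gives $\|v_j-d_j\|\le C(r\|v_j\|+u_j)$, and so $\|v_j\|\le2\|d_j\|+Cu_j$.
Since $\|\eta_jK_j-\eta_{j+1}K_{j+1}\|\le C\eta_j^2$, it also bounds the last term
of \eqref{eq:ident} by $C\eta_j(r\|v_j\|+u_j)$. This proves \eqref{eq:lin} and the
bound on $d_j$ up to slot $\tau^*$. For \eqref{eq:err}, multiply \eqref{eq:track}
by the nonincreasing weights $\beta_j$ and sum, using
$\beta_j/V_j^2=\eta_j\beta_j^2$.

Let $z$ be a unit vector with $\Theta z=-(1+\mu)z$, and put $\ell=HM_I^{1/2}z$.
Then
\[
\ell^TJ=\mu\ell^T,\qquad\ell^TM_I\ell=(1+\mu)^2\ge1,\qquad\|\ell\|\le C .
\]
For $j<\tau^*$ and $h=\Pi_j^T\ell$, \eqref{eq:geom} gives
$h^TM(w_j)h\ge1-Cr\ge1/2$. By Assumption \ref{A2}(b) and the independence of the
two runs, the conditional variance of $\ip\ell{\xi_j}$ is at least $1/C$.

Consider $Z=\sum_{j\ge t}\eta_jp_j\ip\ell{\xi_j}$. During the first
$\lfloor1/(L^2\eta_t)\rfloor$ slots we have $p_j\ge1/e$ and $\eta_j\ge\eta_t/2$.
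So $\Pr(\tau^*=t+n)\ge1/2$ implies $\E Z^2\ge\eta_t/C$. On the other hand,
$\mu\eta_jp_j=p_{j-1}-p_j$ gives $\sum_j\eta_j^2p_j^2\le\eta_t/\mu$. Burkholder's
inequality then gives $\E Z^4\le C\eta_t^2$. By the Paley--Zygmund inequality,
$|Z|\ge\sqrt{\eta_t}/C$ with probability at least $1/C$. Finally, \eqref{eq:lin}
telescopes to
\[
Z=p_{\tau^*-1}\ip\ell{d_{\tau^*}}-\sum_{t\le j<\tau^*}\eta_jp_j\ip\ell{g_j},
\]
where the first term is zero if $\tau^*=\infty$. This proves \eqref{eq:anti}.
\end{proof}

The prices fluctuate on the scale $V^{-1/2}=\beta$, while the noise in
\eqref{eq:anti} has scale $\beta^{3/2}$. The point of the lemma is that these
fluctuations enter \eqref{eq:err} only through their square $\beta^2$.

\subsection{Convergence time bound}

Run schedule (F), and let $\alpha$ be an independent uniform index in
$\{0,\dots,T-1\}$. The output is the policy that minimizes $\ip{w_\alpha}x$ in
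every slot. Its mean is $y_\alpha$. If the controller follows this policy after
slot $T$, the strong law of large numbers shows that its time average converges
to $y_\alpha$ almost surely.

\begin{theorem}\label{thm:main}
There is an absolute constant $k$ with the following property. Suppose that
Assumptions \ref{A1} and \ref{A2} hold and $T\ge(L/\varepsilon)^k$. Then, with
probability at least $1-\varepsilon$, both of the following hold:
\begin{enumerate}
\item[(i)] $\Res_\alpha\le T^{-3/16}$;
\item[(ii)] if $(\gamma_\alpha,\lambda_\alpha)$ is $\varepsilon$-regular, then
$y_\alpha$ is an $\varepsilon$-local minimum.
\end{enumerate}
In particular, if $N=0$ then $y_\alpha$ is an $\varepsilon$-local minimum with
probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Put
\[
\beta=T^{-1/4},\qquad r=\beta^{1/8},\qquad
n=\Big\lceil\frac{2L\ln T}{\varepsilon\eta}\Big\rceil,\qquad
\Lambda=\eta n\le C\ln T .
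\]
For large $k$ we have $n\le T$, and each fixed negative power of $\beta$ used below
dominates the accompanying factors of $C$ and $\Lambda$. Let $B_t$ be the event
that $\Res_t\le\beta^{3/4}$ and $(\gamma_t,\lambda_t)$ is $\varepsilon$-regular
with $\mu\ge\varepsilon/L$. We claim that on $B_t$,
\begin{equation}\label{eq:move}
\Pr\Big(\max_{0\le j\le n}\|\gamma_{t+j}-\gamma_t\|>r\ \Big|\ \mathcal H_t\Big)\ge1/C .
\end{equation}

Condition on $\mathcal H_t$, and take $(\gamma_t,\lambda_t)$ as the reference
pair. By \eqref{eq:lamstar}, $W_t\le C\beta^{3/4}$, so $t<\tau$. By
\eqref{eq:err}, $\E\mathcal E\le C\Lambda\beta^{7/4}$.

For any polynomial $F$, let $\widetilde F(s)=(F(s)-F(0))/s$. Then
\[
F(M_IH)=F(0)\Id+M_I^{1/2}\widetilde F(\Theta)M_I^{1/2}H .
\]
Take $F(s)=(1-\eta-\eta s)^i$, and apply the mean value theorem on
$[-1-\mu,L^2]$. This gives
\[
\|(\Id+\eta J)^i\|\le(1+L^2\Lambda)(1+\eta\mu)^i\qquad(0\le i\le n).
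\]
Set
\[
X=\sum_{t\le j<\tau^*}\eta p_j\|d_j\|,\qquad
\Xi=\sum_{t\le j<t+n}\eta p_j\Big\|\sum_{t\le i<j}\eta(\Id+\eta J)^{j-1-i}\xi_i\Big\| .
\]
We have $p_j\|(\Id+\eta J)^{j-1-i}\|\le C\Lambda p_i$. Orthogonality of martingale
differences gives $\E\Xi\le C\Lambda^2\sqrt\eta$. Solving \eqref{eq:lin} forward
from $d_t=0$ gives $X\le\Xi+C\Lambda^2(rX+\mathcal E)$. Since
$C\Lambda^2r\le1/2$, it follows that $rX+\mathcal E\le2r\Xi+2\mathcal E$.

Also $p_{t+n-1}\le1/T$. So on $\{\tau^*=t+n\}$ the left side of \eqref{eq:anti}
is at most $1/T+2r\Xi+2\mathcal E$. This variable has mean at most
$C\Lambda^2\beta^{13/8}$, whereas $\sqrt\eta=\beta^{3/2}$. By Markov's inequality,
\[
\Pr\big(\tau^*=t+n\text{ and \eqref{eq:anti} holds}\big)\le C\Lambda^2\beta^{1/8}.
\]
Either $\Pr(\tau^*<t+n)>1/2$, or Lemma \ref{lem:two} shows that \eqref{eq:anti}
has probability at least $1/C$. In both cases $\Pr(\tau^*<t+n)\ge1/C$. The two
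runs have the same law, so $\Pr(\tau<t+n)\ge1/C$. By \eqref{eq:exit}, an exit with
$W_\tau>r^2$ has probability at most $C\Lambda\beta^{1/2}$. This proves
\eqref{eq:move}.

Such moves are rare on average. By the Cauchy--Schwarz and Doob inequalities,
\[
\E\max_{0\le j\le n}\|\gamma_{t+j}-\gamma_t\|^2\le
2\Lambda\sum_{0\le j<n}\eta\,\E\Res_{t+j}+8L^2\Lambda\eta .
\]
By Lemma \ref{lem:res} and $\eta T=1/\beta$, the average of the right side over
$t<T$ is at most $C\Lambda^2\beta$. With \eqref{eq:move}, this gives
\[
\Pr(B_\alpha)\le C\Lambda^2\beta/r^2\le\varepsilon/2 .
\]
Lemma \ref{lem:res} also gives
$\Pr(\Res_\alpha>\beta^{3/4})\le C\beta^{1/4}\le\varepsilon/2$.

Outside these two events (i) holds, and a regular output has
$\mu<\varepsilon/L$. Apply Lemma \ref{lem:cert}, and take $b_I'=A_Iy_\alpha$ and
$b'_{I^c}=b_{I^c}$. The vector in that lemma is
$c=\nabla f(\gamma_\alpha)-\nabla f(y_\alpha)+A_{I^c}^T\lambda_{\alpha,I^c}$. By
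\eqref{eq:active}, $\|c\|+\|b'-b\|\le C\beta^{3/8}\le\varepsilon$. This proves
(ii).
\end{proof}

The exponent $k$ obtained in this way is large, and we have not optimized it.

\subsection{Removing regularity via a penalty}

We do not know whether the regularity condition in Theorem \ref{thm:main}(ii) can
be dropped for virtual queues. It can be dropped if the prices are computed from
the current average instead.

\begin{corollary}\label{cor:pen}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Run schedule (F) with the
prices
\[
\lambda_{t,i}=\theta^{-2}(\ip{a_i}{\gamma_t}-b_i)_+^2,\qquad\theta=\varepsilon/L^2,
\]
in place of $Q_t/V_t$. There is an absolute constant $k'$ such that, for
$T\ge(L/\varepsilon)^{k'}$, the point $y_\alpha$ is an $\varepsilon$-local minimum
of \eqref{prob} with probability at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
Let $G(z)=\sum_i(\ip{a_i}z-b_i)_+^3/(3\theta^2)$. The rule above is the algorithm
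with no constraints and objective $f+G$. The gradient of this objective has the
form $\nabla f+A^T\lambda$ with $\lambda\ge0$. So both assumptions hold for it with
$L$ replaced by $L+2L^3/\theta^2$. By Theorem \ref{thm:main}, with probability at
least $1-\varepsilon$ the point $y=y_\alpha$ is a strict local minimum over
$\Gamma$ of
\[
f(z)+G(z)+\ip cz+\varepsilon\|z-y\|^2,\qquad\|c\|\le\varepsilon .
\]
Put $b_i'=\max(b_i,\ip{a_i}y)$. If $Az\le b'$ then $G(z)\le G(y)$. So $y$ remains a
strict local minimum when $G$ is deleted and $Az\le b'$ is imposed.

It remains to bound $b'-b$. Let $\lambda_i=(b_i'-b_i)^2/\theta^2$. First-order
optimality gives $\ip{\nabla f(y)+c+A^T\lambda}{y^s-y}\ge0$. Whenever
$\lambda_i>0$ we have $\ip{a_i}{y-y^s}\ge1/L$. Hence
$\sum_i\lambda_i\le(L+1)L^2\le L^4$, and $b_i'-b_i\le\theta L^2=\varepsilon$.
\end{proof}

\section{Performance of the running average}

We now use schedule (R), which needs neither a horizon nor a random output. The
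conclusion concerns the actual time averages and the unperturbed problem.

\subsection{Preliminaries}

\begin{definition}
Let $(\gamma,\lambda)$ be a KKT pair and $I$ its set of active constraints. The
pair is nondegenerate if $\lambda_I>0$ and the matrix
\begin{equation}\label{eq:kktmat}
\begin{pmatrix}\Id+HM&-A_I^T\\-A_IM&0\end{pmatrix}
\end{equation}
is nonsingular.
\end{definition}

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:generic}
A nondegenerate KKT pair is isolated among KKT pairs. It is $\varepsilon$-regular
for all small $\varepsilon$, and its matrix $J$ is nonsingular. Moreover, for
Lebesgue almost every $(c,b')$ near $(0,b)$, all KKT pairs of the problem with
objective $f+\ip c\cdot$ and constraint levels $b'$ are nondegenerate.
\end{lemma}

By \eqref{eq:mult}, the KKT pairs form a compact set. If all are nondegenerate,
this set is finite. Compactness then shows that, for each small $\varepsilon$,
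every pair with sufficiently small residual is $\varepsilon$-regular. For such
problems the exception in Theorem \ref{thm:main}(ii) disappears once $T$ exceeds
a threshold that depends on the instance and on $\varepsilon$.

\subsection{Almost sure convergence}

\begin{theorem}\label{thm:as}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and run schedule (R). Almost
surely, every limit point of $\frac1t\sum_{s<t}x_s$ belongs to a KKT pair. If all
KKT pairs are nondegenerate, then $\frac1t\sum_{s<t}x_s$ converges almost surely to
a strict local minimum of \eqref{prob}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:res}, $\sum_t\eta_t\Res_t<\infty$ almost surely. Let
$\gamma^\circ$ be a limit point of $\gamma_t$. Since
$\|\gamma_{t+1}-\gamma_t\|\le L\eta_t$, the slots spent in any neighborhood of
$\gamma^\circ$ have $\sum\eta_t=\infty$. So along a subsequence,
$\gamma_t\to\gamma^\circ$ and $\Res_t\to0$. By \eqref{eq:mult}, a further
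subsequence of $(\gamma_t,\lambda_t)$ tends to a KKT pair
$(\gamma^\circ,\lambda^\circ)$. This proves the first claim.

Now let all KKT pairs be nondegenerate. There are finitely many, and the steps
tend to zero, so $\gamma_t$ converges. Each pair has $\mu\ne0$. If $\mu<0$, then
$\gamma^\circ$ is a strict local minimum by Lemma \ref{lem:cert}. Fix a pair with
$\mu>0$. Let $\mathcal A$ be the event that $\gamma_t\to\gamma^\circ$ and that this
pair is a limit point of $(\gamma_t,\lambda_t)$. We assume
$q=\Pr(\mathcal A)>0$ and derive a contradiction.

Choose $\varepsilon$ so that the pair is $\varepsilon$-regular with
$\mu\ge\varepsilon/L$, and use it as the reference pair in Section
\ref{sec:local}. From now on $C$ may depend on the instance, but not on $r$ or $t$.

\emph{Step 1: the run stays near the pair.} Choose $t_0$ so large that
$\beta_{t_0}\le r$, that $C\sum_{j\ge t_0}V_j^{-2}\le qr^2/8$, and that
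\[
\Pr(\mathcal A,\ \|\gamma_j-\gamma^\circ\|\le r\text{ for all }j\ge t_0)\ge q/2 .
\]
On $\mathcal A$ there is a first slot after $t_0$ with
$\|\gamma_j-\gamma^\circ\|\le r$ and $W_j\le qr^2/8$. From that stopping time,
\eqref{eq:exit} bounds the probability of an exit with $W_\tau>r^2$ by $q/4$. So
with probability at least $q/4$ no exit ever occurs. Hence, for some deterministic
starting slot, $\Pr(\tau=\infty)>0$.

By \eqref{eq:track} and induction, $\E[W_t;\tau>t]=\mathcal O(1/V_t)$. Condition
on $\{\tau>t\}$, and apply Lemma \ref{lem:two} at slot $t$ with $n=\infty$. As
$t\to\infty$ we have $\Pr(t<\tau<\infty)\to0$. Thus, under the conditional law,
\begin{equation}\label{eq:cond}
\Pr(\tau^*=\infty)\to1,\qquad
\E\mathcal E=\mathcal O(t^{-2/3})=o(\sqrt{\eta_t}).
\end{equation}

\emph{Step 2: two runs that both stay must be close.} The eigenvalues of $J$ are
real and nonzero. Let $P_-$ and $P_+$ be the spectral projections for the negative
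and positive ones. Let $\kappa>0$ be smaller than all their absolute values. Put
$\Phi_{j,i}=\prod_{l=i}^{j-1}(\Id+\eta_lJ)$ for $j\ge i$, and
$\Phi_{j,i}=\Phi_{i,j}^{-1}$ for $j<i$. Define
\[
G_{j,i}=\Phi_{j,i+1}P_-\quad(i<j),\qquad G_{j,i}=-\Phi_{j,i+1}P_+\quad(i\ge j).
\]
Since $\eta_l=1/(l+1)$, we have $\|G_{j,i}\|\le C\min(i/j,j/i)^\kappa$ for
$i,j\ge t$ and large $t$. On $\{\tau^*=\infty\}$ the solution of \eqref{eq:lin} is
bounded and starts at zero. Solving its stable part forward and its unstable part
backward gives
\[
d_j=\sum_{i\ge t}\eta_iG_{j,i}(\xi_i+g_i).
\]
Let $\omega_j=(t/j)^{\kappa/2}$. Then $p_j\le C\omega_j$,
$\sum_{j\ge t}\eta_j\omega_j\le C$, and
$\sum_{j\ge t}\eta_j\omega_j\|G_{j,i}\|\le C\omega_i$. Set
\[
X=\sum_{j\ge t}\eta_j\omega_j\|d_j\|,\qquad
\Xi=\sum_{j\ge t}\eta_j\omega_j\Big\|\sum_{i\ge t}\eta_iG_{j,i}\xi_i\Big\| .
\]
Orthogonality gives $\E\Xi\le C\sqrt{\eta_t}$. On $\{\tau^*=\infty\}$, $X$ is
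finite and $X\le\Xi+C(rX+\mathcal E)$. For small $r$, the left side of
\eqref{eq:anti} is therefore at most $C(r\Xi+\mathcal E)$ on this event.

\emph{Step 3: contradiction.} By Step 2, \eqref{eq:cond} and Markov's inequality,
\eqref{eq:anti} has probability at most $Cr+o(1)$. By Lemma \ref{lem:two} it has
probability at least $1/C$. These bounds are incompatible if $r$ is chosen small
and then $t\to\infty$.
\end{proof}

\subsection{Non-convex opportunistic scheduling over fading channels}
\label{sec:fading}

Consider $d$ links whose nominal rate vectors form a random compact set
$\mathcal X^0\subseteq\R_+^d$. Its law is arbitrary, so it may describe correlated
channels, discrete coding modes and any interference pattern. The available rates
are
\begin{equation}\label{eq:fade}
\mathcal X_S=\mathrm{diag}(e^{\sigma\zeta_1},\dots,e^{\sigma\zeta_d})\,\mathcal X^0,
\qquad0<\sigma\le1 .
\end{equation}
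The $\zeta_i$ are i.i.d.\ and independent of $\mathcal X^0$. Their density $\phi$
is $C^2$ on $\R$, is supported in $[-1,1]$, and satisfies
\[
F_1=\int(\phi')^2/\phi<\infty,\qquad F_2=\int(\phi'')^2/\phi<\infty .
\]
An example is $\phi(s)\propto(1-s^2)_+^4$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:fading}
In the model \eqref{eq:fade}, suppose that Assumption \ref{A1} holds with constant
$L$. Suppose also that $\partial_if\le-2\theta<0$ on $\mathcal B$ for all $i$, and
that all entries of $A$ are nonpositive. Then Assumption \ref{A2} holds after $L$
is enlarged to a fixed polynomial in $L,1/\theta,1/\sigma,F_1,F_2$.
\end{lemma}

The sign conditions say that marginal utilities are bounded away from zero and
that the constraints are lower bounds on rates or on weighted sums of rates.
Logistic utilities are allowed.

\begin{corollary}
Under the hypotheses of Lemma \ref{lem:fading}, with $\phi$ fixed, the conclusions
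of Theorem \ref{thm:main} and Corollary \ref{cor:pen} hold once $T$ exceeds a
polynomial in $L,1/\theta,1/\sigma,1/\varepsilon$. This polynomial does not depend
on the law of $\mathcal X^0$. Theorem \ref{thm:as} also applies.
\end{corollary}

In this application $L$ grows with the size of the system. For a sum of $d$
utilities with bounded derivatives up to third order, bounded link rates and
bounded constraint data, $L$ is polynomial in $d$, $N$ and the inverse Slater
margin. The convergence time is then polynomial in the number of users.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
For each index set $I$, define a $C^1$ map on $\mathcal W\times\R^I$ by
\[
\Psi_I(w,\nu)=\big(w-\nabla f(m(w))-A_I^T\nu,\ A_Im(w)\big).
\]
Its derivative is the matrix \eqref{eq:kktmat}. A KKT pair of the perturbed problem
with active set $I$ gives a solution of $\Psi_I(w,\lambda_I)=(c,b_I')$. By Sard's
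theorem in equal dimensions, the critical values of $\Psi_I$ form a null set. The
images of the hyperplanes $\{\nu_i=0\}$ are null as well. A union over $I$ proves
the last claim.

KKT pairs near a nondegenerate pair have the same active set, so the inverse
function theorem shows that the pair is isolated. If $A_IMA_I^T\nu=0$, then
$\nu^TA_IM=0$, so $(0,\nu)$ is a left null vector of \eqref{eq:kktmat} and $\nu=0$.
This gives regularity for small $\varepsilon$. Finally, suppose $Jv=0$. Put
$\nu=(A_IMA_I^T)^{-1}A_IMHv$ and $h=A_I^T\nu-Hv$. Then $Mh=-M_IHv=v$ and $A_Iv=0$.
So $(h,\nu)$ is a null vector of \eqref{eq:kktmat}, which forces $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fading}]
Let $\mathcal W=\{w:w_i<-\theta\text{ for all }i\}$. By the sign conditions, it
contains all points within distance $\theta/2$ of the possible weights. In this
proof, products, quotients and logarithms of vectors are entrywise.

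Fix $w\in\mathcal W$ and a unit vector $h$. Put $v=h/w$, so that
$\|v\|\le1/\theta$. Let $P(\zeta)=\prod_i\phi(\zeta_i)$. Let $\bar x(\zeta)$ be the
mean over $\mathcal X^0$ of the decision for weights $w$ and fading $\zeta$; it is
defined for all $\zeta\in\R^d$. The best nominal rate vector depends on $(w,\zeta)$
only through $we^{\sigma\zeta}$. A change of variables therefore gives, for small
$s$,
\[
m(w+sh)=\frac1{1+sv}\int\bar x(\zeta)\,
P\Big(\zeta-\frac{\ln(1+sv)}\sigma\Big)\,d\zeta .
\]
So $m$ is $C^2$. Since it is a supergradient of $\psi$, it equals $\nabla\psi$.
Write $x=x(w)$. The first two derivatives at $s=0$ are
\[
-M(w)h=-v\,m(w)+\E[xG_1],\qquad
D^2m(w)[h,h]=2v^2m(w)-2v\,\E[xG_1]+\E[xG_2],
\]
where
\[
G_1=-\frac{\ip{\nabla P}v}{\sigma P},\qquad
G_2=\frac{v^T(\nabla^2P)v}{\sigma^2P}+\frac{\ip{\nabla P}{v^2}}{\sigma P}.
\]
Here we used that the derivatives of $P$ vanish almost everywhere on $\{P=0\}$.

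The ratios $\phi'/\phi$ and $\phi''/\phi$ have mean zero under $\phi$. By
independence of the $\zeta_i$,
\[
\E G_1=0,\qquad\E G_1^2=F_1\|v\|^2/\sigma^2,\qquad
\E\big(v^T(\nabla^2P)v/P\big)^2\le(F_2+2F_1^2)\|v\|^4 .
\]
Since $\|x\|\le L$, the Cauchy--Schwarz inequality bounds both derivatives by a
polynomial in $L,1/\theta,1/\sigma,F_1,F_2$. Polarization then gives part (a).

For part (b), the formula for the first derivative gives
\[
\mathrm{Cov}(\ip hx,G_1)=-h^TM(w)h+\sum_i\frac{h_i^2\,m_i(w)}{w_i}\le-h^TM(w)h,
\]
because $m(w)\ge0$ and $w<0$. By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}\ip hx\ge\frac{(h^TM(w)h)^2}{\E G_1^2}
\ge\frac{\sigma^2\theta^2}{F_1}(h^TM(w)h)^2 .\qedhere
\]
\end{proof}

\end{document}
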